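# The Laws of Suprema of Mean–Zero Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Necessary and sufficient conditions are given for a probability law on the line to be that of the (one–sided) supremum of a mean–zero Gaussian process, and for it to be that of the maximum of such a process with continuous paths on $[0,1]$.

## 1 Introduction

Inside a Gaussian supremum, a deterministic shift can be imitated by centered variables. Building on an example of Marcus and Shepp (1972), Vitale (2000) approximated positive constants by suprema of mean–zero Gaussian variables, and so extended the Sudakov–Fernique comparison to processes with common, arbitrary means. The imitation is not exact, and this raises a question: what trace does the absence of means leave on the law of a supremum?

Let $Z$ be standard Gaussian, with density $\phi$ and distribution function $\Phi$. When means are allowed, the possible laws are known:

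**Theorem 1** *A real random variable is distributed as the supremum of a denumerable Gaussian process with arbitrary means if and only if it is distributed as $f(Z)$ for a non–decreasing, convex $f:\mathbb R\to\mathbb R$.*

Necessity comes from the inequality of Ehrhard (1983), and the equivalence is recorded by Bobkov (2008). For earlier work on these laws, see Tsirelson (1975) and Hoffmann-Jørgensen, Shepp, and Dudley (1979). For sufficiency, one writes $f(Z)$ as a supremum of tangent lines $sZ+m$. The intercepts $m$ are the means, so this construction is unavailable in the mean–zero case.

We settle that case. **Throughout, $f:\mathbb R\to\mathbb R$ is non–decreasing and convex, first derivatives are taken from the right, and second derivatives are measures.** Call $f$ *elementary* if $f(z)=\max\{az,bz\}$ with $0\le a\le b$. The first two conditions are

$$f(z)-zf'(z)\ge0\quad\text{for all }z,\tag{1}$$

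$$f''(dz)\ge e^{-C(1+z^2)}f'(z)\,dz\quad\text{for some }C<\infty.\tag{2}$$

**Theorem 2** *$f(Z)$ is distributed as the supremum of a denumerable mean–zero Gaussian process if and only if either $f$ is elementary, or $f$ is non–constant and satisfies (1) and (2).*

Continuity of paths imposes two more:

$$f(z)-zf'(z)\to0\quad\text{as }z\to\pm\infty,\tag{3}$$

$$f\text{ is differentiable at every }z\text{ with }f(z)\ne0.\tag{4}$$

**Theorem 3** *$f(Z)$ is distributed as the maximum of a mean–zero Gaussian process with continuous paths on $[0,1]$ if and only if either $f$ is elementary, or $f$ is non–constant and satisfies (1)–(4).*

Condition (1) expresses a known dilation inequality (*cf.* Landau and Shepp, 1970; Borell, 2008), and (3) at $+\infty$ is essentially due to Talagrand (1984). We prove the necessity of (1), (3), and (4) for completeness and claim no novelty for it. The apparently new parts are the necessity of (2) and both converses.

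Condition (2) is a quantitative strictness property of Ehrhard's inequality. Its closest relatives are the equality cases found by Shenfeld and van Handel (2018) and the second–variation formulation of Kolesnikov and Milman (2016). The converses use Vitale's device repeatedly, and the curvature supplied by (2) absorbs the error at each step.

Section 2 contains the proofs. Section 3 shows when non–negative means can be removed exactly and gives examples.

## 2 Proofs

Write $F$ for the distribution function of $f(Z)$, and put $t_0=\inf f$ and $J=(t_0,\infty)$. For non–constant $f$, the concave function $G=\Phi^{-1}\circ F$ is the inverse of $f$ on $J$. The letter $C$ denotes constants that may change from line to line.

With $\delta(z)=e^{-C(1+z^2)}$, condition (2) says that $f'(z)\exp(-\int_0^z\delta)$ is non–decreasing, that is, that $G'\exp(\int_0^G\delta)$ is non–increasing. Thus (2) is equivalent to

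$$-G''\ge e^{-C(1+G^2)}\,G'^2\,dt\quad\text{on }J.\tag{5}$$

Condition (1) is equivalent to $f(\lambda z)\le\lambda f(z)$ for all $z$ and all $\lambda\ge1$. It implies that $f$ is Lipschitz, so that $|t|\le C(1+|G(t)|)$. It also implies that either $t_0\ge0$, or $J=\mathbb R$ and $f'(-\infty)>0$.

We use the Ehrhard–Borell inequality (Borell, 2008) in the following form. If $\gamma$ is standard Gaussian measure on $\mathbb R^n$, the convex sets $A,B$ have positive measure, and $a,b>0$ satisfy $a+b\ge1\ge|a-b|$, then

$$\Phi^{-1}(\gamma(aA+bB))\ge a\,\Phi^{-1}(\gamma(A))+b\,\Phi^{-1}(\gamma(B)).\tag{6}$$

The first lemma shows that two variables force a definite amount of curvature, whatever the remaining variables may be.

**Lemma 1** *Let $\{X_i\}$ be a mean–zero Gaussian process, and let $M=\sup_i\{X_i+m_i\}$ be distributed as $f(Z)$. If $X_1,X_2$ are linearly independent and $m_1,m_2\ge0$, then*

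$$-G''\ge e^{-C(1+t^2+G^2)}\,G'^2\,dt\quad\text{on }J,$$

*where $C$ depends only on positive upper and lower bounds for the eigenvalues of the covariance matrix of $(X_1,X_2)$.*

**Proof** Approximate $M$ by $\max_{i\le n}\{X_i+m_i+Z_i/n\}$, with new independent standard $Z_i$. The corresponding concave functions converge to $G$ on $J$, so their derivatives converge almost everywhere and locally boundedly. The asserted inequality passes to the limit. We may therefore assume that $(X_i)$ is a finite, non–degenerate vector.

Fix $t$, and put $p=F(t)$, $z=G(t)$. In this proof, constants implied by $O(\cdot)$ are at most $e^{C(1+z^2)}$ with $C$ absolute.

*A direction in which variance is lost.* Choose a standard Gaussian $Y$ in the span of $X_1,X_2$ with $E[Y;M\le t]=0$. After relabeling and changing the sign of $Y$ if necessary, $EX_1Y$ is bounded below by a positive constant depending on the eigenvalue bounds. The log–concave function $\rho(y)=P(M\le t\mid Y=y)$ then satisfies

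$$\rho(y)\le P(X_1\le t\mid Y=y)\le\Phi(-|z|-1)\le p/2\quad\text{for }y\ge b:=C(1+|t|+|z|).$$

Given $M\le t$, the variable $Y$ has density $\rho\phi/p$. By the one–dimensional case of the contraction theorem of Caffarelli (2000), this is the density of $\Lambda=\Lambda(Z)$ for a non–decreasing, 1–Lipschitz function $\Lambda$. Both $\Lambda$ and $Z-\Lambda$ are non–decreasing in $Z$ and have mean zero. Hence

$$1-E\Lambda^2=E(Z-\Lambda)^2+2E[\Lambda(Z-\Lambda)]\ge(E|Z-\Lambda|)^2.$$

Also $E|Z-\Lambda|\ge E(Z-b)^+-E(\Lambda-b)^+\ge\frac12E(Z-b)^+$. It follows that

$$\kappa:=E[1-Y^2;M\le t]/\phi(z)\ge e^{-C(1+t^2+z^2)}.\tag{7}$$

Plainly $\kappa=O(1)$. Put

$$\epsilon=\kappa^3e^{-C_0(1+z^2)},\qquad k=\kappa\epsilon^2.$$

By taking the absolute constant $C_0$ large, we make every term $O(\epsilon/\kappa^j)$, $0\le j\le3$, as small as required below.

*Reduction to the plane.* Let $U=\epsilon Y+\sqrt{1-\epsilon^2}\,Z$, with $Z$ independent of the process, and define

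$$\psi(t,u)=\Phi^{-1}\big(P(M\le t\mid U=u)\big).$$

Here $U$ is held fixed when $t$ varies. The function $\psi$ is smooth, and it is jointly concave by (6). From now on it and its derivatives are evaluated at the chosen $t$, and primes on functions of $u$ denote derivatives in $u$. Put

$$R(u)=\Phi(\psi(u))=E\rho(\epsilon u+\sqrt{1-\epsilon^2}\,Z).$$

Among functions with values in $[0,1]$ and a given Gaussian integral, indicators of half–spaces have the largest first moment. This gives $|\psi'|\le2\epsilon$ and, by non–degeneracy, shows that $\psi_t$ is bounded in $u$. Since $R(u)\exp\{\epsilon^2u^2/(2-2\epsilon^2)\}$ is a Laplace transform, $(\log R)''\ge-2\epsilon^2$. Concavity of $\log\Phi$ then gives

$$0\le-\psi''\le2\epsilon^2\,\Phi(\psi)/\phi(\psi).\tag{8}$$

Let $\Delta=(R-p)/\phi(z)$ and $H(u)=k(1-u^2)/2$. Gaussian integration by parts gives $E\Delta(U)=E\Delta'(U)=0$ and $E\Delta''(U)=-k$, and $H$ has the same three means. Differentiating the Gaussian kernel gives $\Delta'''=O(\epsilon^3)$. Therefore

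$$(\Delta-H)^{(j)}=O\big(\epsilon^3(1+|u|^{3-j})\big),\qquad j=0,1,2.\tag{9}$$

For $|u|\le\epsilon^{-1/2}$ we have $\Delta=O(\epsilon)$, and expansion of $\Phi^{-1}$ at $p$ yields

$$(\psi-z-H)^{(j)}=O\big(\epsilon^3(1+u^8)\big),\qquad j=0,1,2.\tag{10}$$

In particular $\psi'(-1)>0>\psi'(1)$, so $\psi\le z+1$ everywhere. By (8), $\psi''=O(\epsilon^2)$ everywhere. We also have $|\psi-z|\le1+|u|$. Thus (10) holds for $|u|>\epsilon^{-1/2}$ as well, since there $\epsilon^3u^8\ge u^2$.

*The second variation.* Put $w(u)=\phi(\psi(u))\phi(u)/\phi(z)$, and let $\langle\cdot\rangle$ denote integration against $w\,du$. Write $\psi_t=a+r(u)$, with $a$ constant and $\langle r\rangle=0$, and let $\mathcal E=\langle-\psi_{tt}\rangle\ge0$. Differentiating $\Phi(G(t))=E\Phi(\psi(t,U))$ gives $G'=a\langle1\rangle$ and

$$-G''=\mathcal E+a^2\big(\langle\psi\rangle-z\langle1\rangle^2\big)+2a\langle\psi r\rangle+\langle\psi r^2\rangle.\tag{11}$$

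Let $\mu_j=E\Delta(U)^j$. By (9), $\mu_2=O(\epsilon^4)$, $\mu_3=-k^3+O(\epsilon^7)$, and $\mu_4=O(\epsilon^8)$. Expand the bounded functions $\phi\circ\Phi^{-1}$ and $\Phi^{-1}\cdot(\phi\circ\Phi^{-1})$ at $p$ to get

$$\langle1\rangle=1-\frac{\mu_2}2-\frac{z\mu_3}6+O(\mu_4),\qquad
\langle\psi\rangle=z-z\mu_2-\frac{(1+z^2)\mu_3}3+O(\mu_4).$$

Consequently

$$\langle\psi\rangle-z\langle1\rangle^2=k^3/3+O(\epsilon^7)\ge0.33\,k^3.\tag{12}$$

Joint concavity gives $r'^2\le\psi_{tt}\psi''$, so $\langle r'^2\rangle=O(\epsilon^2)\mathcal E$. The function $A=-\log w$ satisfies $A'=u+\psi\psi'$, $A''\ge1/2$, and $uA'\ge u^2/2-1$. The variance inequality of Brascamp and Lieb (1976) gives $\langle r^2\rangle\le2\langle r'^2\rangle$. Moreover,

$$\langle uA'r^2\rangle=\langle r^2+2urr'\rangle\le\langle r^2+u^2r^2/4+4r'^2\rangle.$$

It follows that $\langle(1+u^2)r^2\rangle=O(\epsilon^2)\mathcal E$, and hence $|\langle\psi r^2\rangle|\le0.01\,\mathcal E$.

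Finally, (10) gives $\psi=z+\frac k2(1-uA')+O(\epsilon^3(1+u^8))$ and $\langle-u^2\psi''\rangle=k+O(\epsilon^3)$. Since $\langle(1-uA')r\rangle=-\langle ur'\rangle$, the Cauchy–Schwarz inequality yields

$$2|\langle\psi r\rangle|\le\big(k\langle-u^2\psi''\rangle^{1/2}+O(\epsilon^4)\big)\mathcal E^{1/2}\le1.01\,k^{3/2}\mathcal E^{1/2}.$$

Substituting these bounds and (12) in (11),

$$-G''\ge0.99\,\mathcal E-1.01\,|a|k^{3/2}\mathcal E^{1/2}+0.33\,a^2k^3\ge a^2k^3/20.$$

Concavity of $\phi\circ\Phi^{-1}$ gives $\langle1\rangle\le1$, so $a^2\ge G'^2$. The lemma now follows from (7). ∎

**Proof of necessity in Theorem 2.** More generally, let $M=\sup_i\{X_i+m_i\}$ with all $m_i\ge0$. For finitely many variables, the convex sets $K_t=\{M\le t\}$ satisfy $\lambda K_t\subset K_{\lambda t}$ when $\lambda\ge1$. Taking $A=B=K_t$ and $a=b=\lambda/2$ in (6) gives $f(\lambda z)\le\lambda f(z)$. This passes to denumerable families and proves (1).

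If the $X_i$ span at least two dimensions, then $f$ is non–constant. Lemma 1 and the bound $|t|\le C(1+|G|)$ give (5), and hence (2).

Suppose instead that the span has dimension at most one and that all $m_i=0$. Either $f$ is elementary, or $M=\max\{-aZ,bZ\}$ with $a,b>0$. In the latter case write $Z=(U+V)/\sqrt2$, with $U,V$ independent and standard. Define $\psi$ from this $U$ as above, and put

$$M^*(u,v)=\inf\{t>0:\psi(t,u)\ge v\}.$$

This is a finite convex function, hence a denumerable supremum of affine functions, and $M^*(U,V)$ is distributed as $M$. Since $\psi\le\min\{\sqrt2\,t/b-u,\ \sqrt2\,t/a+u\}$, we may include $b(v+u)/\sqrt2$ and $a(v-u)/\sqrt2$ among those affine functions. Lemma 1 applies again. ∎

**Proof of necessity in Theorem 3.** We may assume that $f$ is not elementary, and it remains to prove (3) and (4). Regard the process as a compact set $T\subset L^2$, with covering numbers $n(\epsilon)$. Sample continuity implies that, as $\epsilon\to0$,

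$$E\sup_{\|V-V'\|\le\epsilon}|V-V'|\to0,\qquad\epsilon^2\log n(\epsilon)\to0.\tag{13}$$

We also use concentration: a mean–zero Gaussian supremum with variances at most $s^2$ exceeds its expectation by $y$ with probability at most $e^{-y^2/(2s^2)}$. For these facts, see Ledoux and Talagrand (1991).

Fix $\eta>0$, and let $\sigma=\max_T\|V\|$. Cover $T$ by finitely many sets whose expected suprema are at most $\eta$. Then $P(M>\eta+\sigma z)\le Ce^{-z^2/2}$ for $z>0$, so $f(z)\le\eta+\sigma(z+\eta)$ for large $z$. As $f(z)\ge\sigma z$, we get $f(z)-\sigma z\to0$ at $+\infty$.

Next write the element of least norm in the closed convex hull of $T$ as $sY$, with $s\ge0$ and $Y$ standard. If $s=0$, take $Y$ independent of the process. Then $f(z)\ge sz$, and $EVY\ge s$ for $V\in T$. On $\{Y\le0\}$,

$$M\le sY+\max_{V\in T}\{V-(EVY)Y\}.$$

The last maximum is independent of $Y$. It is at most $\eta$ with some probability $q>0$, because zero lies in the support of a centered Gaussian measure on $C[0,1]$. Hence $F(sz+\eta)\ge q\Phi(z)\ge\Phi(z-\eta)$ for large negative $z$. Thus $f(z)-sz\to0$ at $-\infty$. By convexity, these two asymptotes give (3). They also show that $t_0$ is $0$ or $-\infty$.

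For (4), fix $t\in J$ with $t\ne0$. Let $\Pi$ be the projection onto the span of a minimal $\epsilon$–net, of dimension $n\le n(\epsilon)$, and put $R=\max_T|V-\Pi V|$. Jensen's inequality and (13) give $ER\to0$. With $\delta=\exp\{-\eta^2/(16\epsilon^2)\}$, we have $n\delta\to0$, and $P(R>\eta)\le\delta^2$ for small $\epsilon$.

The variable $M_\lambda=\max_T\{\lambda\Pi V+V-\Pi V\}$ satisfies $|M_\lambda-\lambda M|\le|\lambda-1|R$. Since $F$ is Lipschitz near $t$,

$$|P(M_\lambda\le t)-F(t/\lambda)|\le C\eta\delta+\delta^2\quad\text{for }\lambda=1\pm\delta.$$

Now $P(M_\lambda\le t)$ is the integral of a fixed function with values in $[0,1]$ against $N(0,\lambda^2I_n)$. Its second derivative in $\lambda$ is therefore bounded by $Cn$ near $\lambda=1$. Consequently

$$\Big|F\Big(\frac t{1+\delta}\Big)+F\Big(\frac t{1-\delta}\Big)-2F(t)\Big|\le C\eta\delta+C(n+1)\delta^2.$$

Divide by $\delta$, let $\epsilon\to0$, and then let $\eta\to0$. The one–sided derivatives of $F$ at $t$ agree, which proves (4). ∎

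We turn to the converses. Elementary $f$ are realized by $X_u=(a+(b-a)u)Z$, $0\le u\le1$. Assume from now on that $f$ is non–constant and satisfies (1) and (2). Put $\sigma=f'(\infty)$ and $\nu=-G''$. For a function $g$ on $J$, write

$$\alpha_g(t)=tg'(t)-g(t),\qquad\text{so that}\qquad d\alpha_g=t\,g''.$$

Call a concave function $g$ on $J$ *admissible* if $g'(\infty)\ge1/\sigma$, if $\alpha_g$ has a non–negative limit at each infinite endpoint of $J$, and if, for some $C$,

$$C^{-1}\nu\le-g''\le C\nu.\tag{14}$$

The function $G$ is admissible. For admissible $g$, the ratio $g'/G'$ is bounded above and away from zero, and $|g|\le C(1+|G|)$. Also $\alpha_g\ge0$, since $\alpha_g$ increases for $t<0$ and decreases for $t>0$.

Define the non–decreasing convex function $h_g(u)=\inf\{t\in J:g(t)\ge u\}$, and let

$$L(g)=[h_g'(-\infty),h_g'(\infty)]\subset[0,\sigma].$$

The right endpoint is $1/g'(\infty)$. The left endpoint is $1/g'(-\infty)$ if $J=\mathbb R$, and $0$ otherwise. From $\alpha_g\ge0$ we get $g(t)\le g'(\tau)t$ for all $t,\tau\in J$. Hence $sg(t)\le t$ for $s\in L(g)$, and

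$$\max_{s\in L(g)}su\le h_g(u)\le h_g(0)+\max_{s\in L(g)}su.\tag{15}$$

A *representation* is a finite family of pairs $(g_x,\xi_x)$ with the following properties. Each $g_x$ is admissible. Each $\xi_x$ is the maximum of a finite set $\mathcal V_x$ of finite linear combinations from one sequence of independent standard Gaussian variables. The vector $(\xi_x)$ is the sum of a non–degenerate Gaussian vector and an independent random vector. Finally,

$$P\big(\xi_x\le g_x(t)\text{ for all }x\big)=F(t),\qquad t\in J.\tag{16}$$

The single pair $(G,Z)$ is a representation. With each representation we associate

$$M=\max_xh_{g_x}(\xi_x),\qquad T=\bigcup_x\{sV:s\in L(g_x),\ V\in\mathcal V_x\},\qquad N=\max T.$$

Then $M$ has distribution function $F$, while $N$ is a maximum of finitely many mean–zero Gaussian variables. By (15), $N\le M$. We shall close the gap while maintaining (16).

A *correction of size* $\delta$ is a function $c$ on $J$ with

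$$|c|\le\delta e^{-G^2},\qquad|c'|\le\delta e^{-G^2}G',\qquad|c''|\le\delta\nu.$$

Adding $c$ to $g$ does not change the limits of $g'$ and $\alpha_g$ at infinite endpoints. It therefore preserves admissibility and $L(g)$, provided $\delta$ is smaller than the lower constant in (14).

**Lemma 2** *Fix a representation, an index $x$, a finite (possibly empty) set $K\subset J$, and $\delta>0$. There is a $\beta_0>0$ with the following property. Suppose that*

$$g_x=\min\{g^{(1)},g^{(2)}-a\},$$

*where $g^{(1)},g^{(2)}$ are admissible and $a\ge0$, and that $v=g^{(2)}-a-g^{(1)}$ satisfies:*

*(i) $G$ is bounded on $\{v<0\}$;*

*(ii) $v(t)=\pm\beta(t-\tau)|t-\tau|$ near each $\tau\in K$, where $0<\beta\le\beta_0$;*

*(iii) $|v|/(1+|G|)$ is bounded away from zero outside every neighborhood of $K$.*

*Let $Z_0,Z_1,\dots$ be new independent standard variables, and put $S=\max_{1\le j\le n}|Z_j|/E\max_{1\le j\le n}|Z_j|$. Then one can choose $\epsilon\in(0,\delta)$, an $n$ with $E|S-1|\le\delta$, and a correction $c$ of size $\delta$, so that (16) still holds after $(g_x,\xi_x)$ is replaced by the two pairs*

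$$(g^{(1)},\ \xi_x),\qquad(g^{(2)},\ \xi_x+aS+\epsilon Z_0)$$

*and $c$ is added to every function in the family.*

We always take $\delta$ smaller than the lower constants in (14) for all the functions involved. The new family is then again a representation.

**Proof** Let $\zeta=a(S-1)+\epsilon Z_0$. The variable $S$ has mean one and a Lipschitz constant tending to zero. Given $\epsilon$, Gaussian concentration lets us choose $n$ so that $E|S-1|\le\delta$ and $E\exp\{a^2(S-1)^2/(2\epsilon^2)\}\le2$. The density of $\zeta$ then satisfies

$$q(v)\le\epsilon^{-1}e^{-v^2/(4\epsilon^2)},\qquad\text{and in particular}\qquad|v|q(v)\le1.\tag{17}$$

Let $\Psi$ be the distribution function of the original vector $(\xi_x)$. Its derivatives of every order are bounded, and its first partial derivatives at $y$ are at least $e^{-C(1+|y|^2)}$. Treating $v$ and $c$ as real variables for the moment, put

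$$D(v)=\min\{v^-,v^+-\zeta\},\qquad Q(y,v,c)=E\Psi\big(y+c\mathbf 1+D(v)\mathbf e_x\big)-\Psi(y).$$

Here $v^\pm=\max\{\pm v,0\}$, $\mathbf 1=(1,\dots,1)$, and $\mathbf e_x$ is a coordinate vector. Let $\mathbf g$ be the vector of original functions. Since $g^{(1)}=g_x+v^-$ and $g^{(2)}=g_x+v^++a$, the required identity is $Q(\mathbf g(t),v(t),c(t))=0$.

We have $Q_c>0$, and $Q$ has a unique zero $c=\Gamma(y,v)$. The function $\Gamma$ is smooth on each closed half–space $\pm v\ge0$, and $\Gamma,\Gamma_y$ are continuous across $v=0$. We take $c(t)=\Gamma(\mathbf g(t),v(t))$ and must estimate its size.

Put $d(v)=E|D(v)|$ and $\pi(v)=P(|\zeta|>|v|)$. We have $D=-(\zeta-v)^+$ for $v\ge0$, and $D=-\max\{v,\zeta\}$ for $v\le0$. Differentiation gives, with constants depending only on $\Psi$,

$$Q,\ Q_y,\ Q_{yy}=O(|c|+d),\qquad Q_{yc},\ Q_{cc}=O(1),$$

$$Q_v,\ Q_{vy},\ Q_{vc}=O(\pi),\qquad Q_{vv}=O(\pi+q).$$

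Also $Q_c\ge e^{-C(1+|y|^2)}-Cd$ for $|c|\le1$.

Now evaluate $d,\pi,q$ at $v(t)$. Let $W$ stand for any function $e^{C(1+G^2)}$ with $C$ depending only on the representation. Choose a neighborhood $K'$ of $K$ on which (ii) holds, inside a fixed compact neighborhood of radius at most one. Note that $|D|\le|\zeta|$, and that $D=0$ when $v\ge\zeta^+$. By (i), (iii), and (17), as $\epsilon\to0$,

$$Wd\to0\ \text{ uniformly on }J,\qquad W(\pi+q)\to0\ \text{ uniformly on }J\setminus K'.\tag{18}$$

For small $\epsilon$, the lower bound on $Q_c$ and implicit differentiation therefore give, at $(\mathbf g(t),v(t))$,

$$|\Gamma|+|\Gamma_y|+|\Gamma_{yy}|\le Wd,\qquad|\Gamma_v|+|\Gamma_{vy}|\le W\pi,\qquad|\Gamma_{vv}|\le W(\pi+q).$$

By the chain rule and (5),

$$|c|\le Wd,\qquad|c'|\le W(d\,G'+\pi|v'|),$$

$$|c''|\le W\big\{d\cdot\nu+\pi|v''|+\pi|v'|G'\,dt+(\pi+q)v'^2\,dt\big\}.$$

The jump of $\Gamma_v$ contributes no atom, because $v'=0$ on $K$.

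Admissibility gives $|v'|\le CG'$ and $|v''|\le C\nu$, with constants independent of $\epsilon$. Thus (18) yields the required bounds outside $K'$.

On $K'$ we have $|v'|\le2\beta$, $|v''|=2\beta\,dt$, and $q\,v'^2=4\beta|v|q\le4\beta$. For $\beta\le1$, it follows that

$$|c'|\le W(d+\beta)G',\qquad|c''|\le W(d+\beta)\nu\qquad\text{on }K'.$$

There $W$ is bounded independently of $v$. It suffices to choose first $\beta_0$ and then $\epsilon$ small. ∎

**Proof of sufficiency in Theorem 2.** Given a representation and $\eta>0$, we construct another for which

$$T'\supset T,\qquad P(N'<M-\eta)\le\eta.\tag{19}$$

For $s$ interior to $L(g_x)$, put $b_x(s)=\inf_{t\in J}\{t/s-g_x(t)\}$. Convex duality gives $h_{g_x}(u)=\sup_s s(u+b_x(s))$. Choose finitely many triples $(x,s,a)$, with $a<b_x(s)$, such that the maximum of the variables $s(\xi_x+a)$ is at least $M-\eta/2$ with probability at least $1-\eta/2$.

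If $a\le0$, then $s(\xi_x+a)\le N$ already. For a triple with $a>0$, choose $\lambda\in(0,1)$ with $(1-\lambda)b_x(s)>a$, and put

$$g^{(1)}=g_x,\qquad g^{(2)}(t)=(1-\lambda)t/s+\lambda g_x(t).$$

Then $g^{(2)}$ is admissible and $s\in L(g^{(2)})$. The function $v=(1-\lambda)(t/s-g_x)-a$ has a positive infimum. It grows at least as a positive multiple of $|G|$ at each endpoint where $|G|\to\infty$. At an infinite endpoint this holds because $s$ is interior, and at a finite endpoint because $g_x'/G'$ is bounded away from zero.

Lemma 2 therefore applies with $K=\emptyset$. It enlarges $T$, and the new maximum is at least $s(\xi_x+aS+\epsilon Z_0)$. Treat the triples in turn, keeping the corrections small enough to preserve the remaining inequalities $a<b_x(s)$. Since $E|a(S-1)+\epsilon Z_0|\le(a+1)\delta$, small tolerances $\delta$ give (19).

Iterate from $(G,Z)$ with $\eta=1/k$. The maxima $N_k$ increase, and

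$$F(t)\le P(N_{k+1}\le t)\le F(t+1/k)+1/k.$$

Their limit is a denumerable mean–zero Gaussian supremum with distribution function $F$. ∎

**Proof of sufficiency in Theorem 3.** Assume also (3) and (4). Then $J$ is $\mathbb R$ or $(0,\infty)$, and $\nu$ has no atoms except possibly at $0$. Hence $\alpha_g$ is continuous for every admissible $g$. Moreover $\alpha_G\to0$ at infinite endpoints, and we shall preserve this property for every $g_x$.

*Splitting one pair.* Fix $r>0$ and put $a=r/(8\sigma)$. Suppose that $g=g_x$ has $g(r)<0$. Then $\alpha_g(r)>8a$, so there is a $\tau_+>r$ with $\alpha_g(\tau_+)=2a$. Write $l_\tau(t)=g'(\tau)t-\alpha_g(\tau)$ for the tangent at $\tau$, and note that $l_{\tau_+}(r)\ge6a$. On the left there are three cases.

- If $J=\mathbb R$, choose $\tau_-<0$ with $\alpha_g(\tau_-)=2a$. Again $l_{\tau_-}(r)\ge6a$.
- If $J=(0,\infty)$ and $G(0+)=-\infty$, choose $\tau_-\in(0,r)$ with $l_{\tau_-}(r)\ge6a$. This is possible because $l_\tau(r)\ge g(r/2)+g'(\tau)r/2\to\infty$ as $\tau\downarrow0$.
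- If $J=(0,\infty)$ and $G(0+)>-\infty$, omit $\tau_-$.

Let $K$ consist of the chosen points. Take $\delta$ smaller than one quarter of every lower constant in (14) for the current representation. Choose $\beta\in(0,\beta_0]$ so small that $2\beta\,dt\le-g''/2$ near $K$, as (5) permits.

For small $\ell>0$, define convex functions $\chi_\pm$ by $\chi_\pm(\tau_\pm)=\chi_\pm'(\tau_\pm)=0$ and

$$\chi_\pm''=\begin{cases}2\beta\,dt&\text{within distance }\ell\text{ of }\tau_\pm,\\-g''/2&\text{farther away, on the side containing }r,\\-\theta_\pm g''&\text{farther away, on the other side.}\end{cases}$$

If the other side ends at $0$, take $\theta_-=1/2$. If it ends at $\pm\infty$, the limit of $\alpha_{\chi_\pm}$ there is $O(\ell)+\theta_\pm\alpha_g(\tau_\pm\pm\ell)$, and we choose $\theta_\pm$ to make this equal to $a$. As $\ell\to0$,

$$\theta_\pm\to\tfrac12,\qquad\chi_\pm(r)\to\tfrac12\big(l_{\tau_\pm}(r)-g(r)\big)>3a.$$

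Fix $\ell$ so small that $0\le\chi_\pm''\le-\frac34g''$ and $\chi_\pm(r)>2a$.

Put $v=\chi_+$ to the right of $\tau_+$ and $v=\chi_-$ to the left of $\tau_-$. Between these points, let $-v$ be the smoothed minimum

$$-v=\tfrac12\{\chi_++\chi_--\omega(\chi_+-\chi_-)\},$$

where $\omega$ is smooth, convex, and equal to the absolute value outside a short interval about $0$. Take that interval so short that $-v>0$ on $(\tau_-,\tau_+)$, $-v=\chi_\pm$ near $\tau_\pm$ from the inside, and $-v(r)\ge a$. If $\tau_-$ was omitted, put $v=-\chi_+$ on $(0,\tau_+)$.

Define $g^{(1)}=g+v^-$ and $g^{(2)}=g+v^++a$. The second derivative of the smoothed minimum is a pointwise convex combination of $\chi_+''$ and $\chi_-''$, less a bounded non–negative density. Hence both functions satisfy (14), with lower constants at least one quarter of that for $g$. By the choice of $\theta_\pm$, both have $\alpha\to0$ at infinite endpoints. Their slopes at $+\infty$ are at least that of $g$, so they are admissible. Furthermore,

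$$g^{(1)}\ge g,\quad g^{(1)}(r)\ge g(r)+a,\quad g^{(2)}\ge g+a,\quad L(g^{(2)})\subset L(g^{(1)})=L(g).\tag{20}$$

Conditions (i) and (ii) of Lemma 2 hold by construction. For (iii), note that $v$ vanishes only on $K$ and grows linearly at infinite endpoints. Near a finite endpoint, it either differs from $-g/2$ by an affine function or, in the third case, is bounded away from zero while $G$ is bounded. We may therefore apply Lemma 2.

*One round.* Repeat this operation while some function in the family is negative at $r$, using tolerances with $\sum_i\delta_i\le\min\{1,r/\sigma\}$. By (20), a descendant of $g$ in generation $j$ has value at least $g(r)+ja-\sum_i\delta_i$ at $r$. Only finitely many generations can occur, so the round ends. At its end every function satisfies $g(r)\ge0$, that is, $h_g(0)\le r$.

*The limit.* Starting from $(G,Z)$, perform rounds with $r=r_k=2^{-k}$. Use the subscript $k$ for the state after round $k$. By (20), the sets $T_k$ increase to a set $T$. By (15), $M_k-r_k\le N_k\le M_k$. Hence $\sup T$ has distribution function $F$.

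It remains to prove continuity. An element of $T_{k+1}$ belongs to a descendant $y$ of some index $x$ present after round $k$, and has the form

$$sV+s\sum_{i\in B}(aW_i+\epsilon_iZ_{0,i}).$$

Here $s\in L(g_y)\subset L(g_x)$ and $sV\in T_k$. The set $B$ lists the splits at which the line of descent took the second pair, and the $W_i$ are new Gaussian variables with $|W_i|\le S_i$. By (20) and $g_x(r_k)\ge0$,

$$r_k\ge sg_y(r_k)\ge s\Big(|B|a-\sum_i\delta_i\Big),\qquad\text{so}\qquad s|B|a\le2r_k.$$

The element therefore differs from $sV$ by at most

$$\Omega_k=2r_k\max_iS_i+\sigma\sum_i\epsilon_i|Z_{0,i}|,$$

where $i$ runs over all splits in round $k+1$ (and $\Omega_k=0$ if there are none). Since $E\max_iS_i\le1+\sum_iE|S_i-1|\le2$, we have $E\Omega_k\le5r_k$.

Let $\Pi_k$ be the projection onto the span of the finitely many independent variables used by the end of round $k$. We have shown that, for $l>k$,

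$$\sup_{V\in T}|\Pi_lV-\Pi_kV|\le\sum_{j\ge k}\Omega_j.$$

Taking expectations shows that $T$ is totally bounded in $L^2$. For each sample point, $V\mapsto\Pi_kV$ is continuous on the compact closure $\overline T$. These maps converge uniformly almost surely, so the process has a continuous version on $\overline T$, with maximum $\sup T$.

Finally, map the Cantor set continuously onto $\overline T$ and interpolate linearly across its gaps. This gives a continuous mean–zero Gaussian process on $[0,1]$ with the same maximum. ∎

## 3 A Connection with the Removal of Means

Vitale's argument obtains $\sup_i\{X_i+m_i\}$, for $m_i\ge0$, as a limit of mean–zero suprema. When the $X_i$ span at least two dimensions, our proof of (1) and (2) used only that $m_i\ge0$. Theorem 2 therefore replaces the limit by an identity in law:

*Suppose that the mean–zero Gaussian process $\{X_i\}$ spans at least two dimensions, that all $m_i\ge0$, and that $\sup_i\{X_i+m_i\}$ is almost surely finite. Then there is a mean–zero Gaussian process $\{Y_j\}$ such that*

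$$\sup_jY_j\overset{d}{=}\sup_i\{X_i+m_i\}.\tag{21}$$

The restriction on dimension cannot be dropped. For $m>0$, none of $m$, $Z+m$, and $\max\{Z,m\}$ is distributed as a mean–zero supremum, although $|Z|+m$ is. Nor can continuous paths generally be required in (21), since adding a positive constant destroys (3).

The theorems also show how irregular these laws can be. Let $\mu$ be a mean–zero probability measure with $\mu(dy)\ge c\,\phi(y)\,dy$ for some $c>0$, and put

$$f(z)=\int(z-y)^+\,\mu(dy).$$

Then $f>0$, $f''=\mu$, and $f(z)-zf'(z)=-\int_{(-\infty,z]}y\,\mu(dy)$. Conditions (1)–(3) hold, and (4) holds exactly when $\mu$ has no atoms. The density of $f(Z)$ at the point $f(z)$ is

$$\frac{\phi(z)}{\mu(-\infty,z]}.$$

Take $\mu$ without atoms, but with a singular part that charges every interval. Theorem 3 then produces a continuous mean–zero Gaussian process on $[0,1]$ whose maximum has a density that is continuous on $(0,\infty)$ and absolutely continuous on no subinterval of it.

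## References

Bobkov, S. G. (2008). A note on the distributions of the maximum of linear Bernoulli processes. *Electron. Commun. Probab.* **13**, 266–271.

Borell, C. (2008). Inequalities of the Brunn–Minkowski type for Gaussian measures. *Probab. Theory Related Fields* **140**, 195–205.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22**, 366–389.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* **214**, 547–563.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* **53**, 281–301.

Hoffmann-Jørgensen, J., Shepp, L. A., and Dudley, R. M. (1979). On the lower tail of Gaussian seminorms. *Ann. Probab.* **7**, 319–342.

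Kolesnikov, A. V. and Milman, E. (2016). Sharp Poincaré-type inequality for the Gaussian measure on the boundary of convex sets. arXiv:1601.02925.

Landau, H. J. and Shepp, L. A. (1970). On the supremum of a Gaussian process. *Sankhyā A* **32**, 369–378.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Marcus, M. B. and Shepp, L. A. (1972). Sample behavior of Gaussian processes. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **2**, 423–441.

Shenfeld, Y. and van Handel, R. (2018). The equality cases of the Ehrhard–Borell inequality. *Adv. Math.* **331**, 339–386.

Talagrand, M. (1984). Sur l'intégrabilité des vecteurs gaussiens. *Z. Wahrsch. Verw. Gebiete* **68**, 1–8.

Tsirelson, B. S. (1975). The density of the distribution of the maximum of a Gaussian process. *Theory Probab. Appl.* **20**, 847–856.

Vitale, R. A. (2000). Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.* **128**, 3043–3046.
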